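\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Asymptotically Maximal Gap-Free Frequency Spectra\\ of Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Quantum Neural Network (QNN) computes a finite Fourier series whose frequency spectrum $\Omega$ is fixed by its data encoding. Holzer and Turkalj showed that, for sub-generators of dimension $k=2^q$, the attainable spectra depend only on the area $A=RL$, where $R$ counts the qubits and $L$ the layers. They found the largest possible size of $\Omega$ to be $m^n$, with $m=k^2-k+1$ and $n=A/q$. For $q\geq3$ and $n\geq 2$, the largest $K$ with $\{-K,\dots,K\}\subseteq\Omega$ was left open, and the known bounds differ by a factor exponential in the area. We remove this exponential gap for every $k$ by proving that the optimum satisfies
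\[
c_k\,\frac{m^n}{n}\;\leq\;2K+1\;\leq\;m^n
\]
with a constant $c_k>0$. The lower bound is reached by integer multiples of a single Hamiltonian. It follows from a general theorem on sums of dilates, which applies to every Hamiltonian with a commensurate spectrum and also solves the problem for equal data encoding layers up to a linear factor. If $k-1$ is a prime power, an explicit encoding removes the factor $n$ as well. Finally, we show that $2K+1=m^n$ is attainable only for $k\leq4$, whatever the area.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many models in Quantum Machine Learning alternate between trainable gates and gates that depend on the input. For a real input $x$, such a \textbf{Quantum Neural Network (QNN)} is a function
\begin{align}
\label{eq:qnn}
f(x)=\langle0|U^\dagger(x)MU(x)|0\rangle,\qquad
U(x)=W^{(L+1)}e^{-ixH_L}W^{(L)}\cdots e^{-ixH_1}W^{(1)},
\end{align}
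on $R$ qubits. Here $M$ is an observable, the unitaries $W^{(l)}$ are trainable, and the Hermitian operators $H_l$ are the \textbf{generators} of the $L$ layers. We consider generators assembled from \textbf{sub-generators} that act on $q$ qubits each. The circuit then contains $n=A/q$ sub-generators of dimension $k=2^q$, where $A=RL$ is its \textbf{area}.

Schuld, Sweke and Meyer \cite{SSM} showed that
\[
f(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega x}
\]
for a finite set $\Omega$, the \textbf{frequency spectrum}, which is determined by the eigenvalues of the generators. One can ask for a spectrum that is \textbf{maximal in size}, or for one that is \textbf{maximal in $K$}, meaning that it contains
\[
\Z_K:=\{-K,\dots,K\}
\]
for the largest possible $K$. The second notion is the one used in the approximation theorem of \cite{SSM}, because a missing frequency cannot be replaced by others. This paper asks how large $K$ can be for a given area.

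\subsection{Related Work and Our Contribution}

For single-qubit sub-generators the answer is known. Scaling them by powers of $3$ gives a spectrum that is maximal in both senses \cite{Shin,PS,HT}. For one generator of higher dimension, the size of the spectrum is maximal when the eigenvalues form a Golomb ruler \cite{PS,Kord}.

Our starting point is the work of Holzer and Turkalj \cite{HT}. They proved that the attainable spectra depend only on the area, and that the maximal size is
\[
|\Omega_{\max}|=m^n,\qquad m:=k^2-k+1 .
\]
For maximality in $K$ they introduced the \textbf{relaxed turnpike problem}, which asks for $k$ integers whose differences contain $\Z_{K^*}$ with $K^*$ as large as possible. This settles the case $n=1$. For general $n$, their \textbf{turnpike encoding} scales an optimal set by powers of $2K^*+1$, so that the optimal $K$ satisfies
\begin{align}
\label{eq:old}
(2K^*+1)^n\;\leq\;2K+1\;\leq\;m^n .
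\end{align}
The two sides agree for $k\leq4$. For $k\geq5$ their ratio is exponential in $n$; with three-qubit sub-generators they are $49^n$ and $57^n$. Whether the turnpike encoding is maximal is left undecided in \cite{HT} and in the later benchmark study \cite{CHO}, and we know of no improvement of \eqref{eq:old}. Other recent work studies how often the frequencies occur and how this constrains the coefficients \cite{Mhiri,PJJ}.

We prove that the upper bound in \eqref{eq:old} has the correct exponential rate in every dimension:
\begin{align}
\label{eq:new}
c_k\,\frac{m^n}{n}\;\leq\;2K+1\;\leq\;m^n
\end{align}
(Theorem~\ref{thm:main}). The turnpike encoding is therefore exponentially far from maximal for every $k\geq5$. The lower bound needs no special eigenvalues. For any Hamiltonian whose eigenvalue differences are integers with greatest common divisor $1$, suitable scalings give a gap-free range that is within a factor $O(n)$ of the largest spectrum that its multiples can produce (Theorem~\ref{thm:fixed}).

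The same method applies to \textbf{equal data encoding layers}, that is, to $H_1=\dots=H_L$. This case was solved in \cite{HT} for $k=2$. We determine the optimum for all $k$ and $L$ up to a factor linear in the number of qubits (Theorem~\ref{thm:equal}).

Two further results locate the optimum more precisely. First, $2K+1\leq0.822\,k^2m^{n-1}$, which is less than $m^n$ for all $k\geq5$ (Theorem~\ref{thm:upper}). Second, if $k-1$ is a prime power, then $(2K+1)/m^n$ converges to a limit that is at least $1/2$ (Theorem~\ref{thm:singer}). For three-qubit sub-generators the limit lies between $0.855$ and $0.923$. Table~\ref{tab:overview} gives an overview.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{l l c l l l}
\toprule
Encoding strategy & Dimension & Equal layers & $2K+1$ at least & Upper bound & Source\\
\midrule
Ternary & $k=2$ & no & $3^n$ & $3^n$ & \cite{Shin,PS,HT}\\
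Equal layers & $k=2$ & yes & $(2L+1)^R$ & $(2L+1)^R$ & \cite{HT}\\
Turnpike & any $k$ & no & $(2K^*+1)^n$ & $m^n$ & \cite{HT}\\
\midrule
\textbf{Scaled Golomb ruler} & any $k$ & no & $c_k\,m^n/n$ & $\min\{m,\,0.822k^2\}\,m^{n-1}$ & Theorems~\ref{thm:main}, \ref{thm:upper}\\
\textbf{Equal layers} & any $k$ & yes & $c_{k,L}\,m_{k,L}^{R/q}/R$ & $m_{k,L}^{R/q}$ & Theorem~\ref{thm:equal}\\
\textbf{Singer} & $k-1$ a prime power & no & $m^n/2$ & $\min\{m,\,0.822k^2\}\,m^{n-1}$ & Theorems~\ref{thm:upper}, \ref{thm:singer}\\
\textbf{Singer} & $k=8$ & no & $0.855\cdot57^n$ & $0.923\cdot57^n$ & Theorem~\ref{thm:singer}\\
\bottomrule
\end{tabular}}
\caption{Gap-free frequency ranges of QNNs, with the new results in bold. We write $n=RL/q$ and $m=k^2-k+1$. The number $m_{k,L}$ is defined in Section~\ref{sec:equal}. Each upper bound holds for all QNNs with the given dimension and layer constraint.}
\label{tab:overview}
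\end{table}

Several ingredients of our proofs come from earlier work. The relaxed turnpike problem is the classical problem of \emph{difference bases}, studied by R\'edei and R\'enyi \cite{RR} and by Leech \cite{Leech}. These authors used Singer's difference sets \cite{Singer} as digits and obtained bounds in the other direction from the Dirichlet kernel. Theorems~\ref{thm:upper} and~\ref{thm:singer} carry their two arguments over to sums of several difference sets.

The closest predecessor of our main argument is the theorem of Erd\H{o}s and R\'enyi \cite{ER} that $\log_2|G|+\log_2\log|G|+O(1)$ random elements of a finite abelian group $G$ typically have all of $G$ as their subset sums. We borrow their step of squaring the uncovered fraction by a random shift. Lemma~\ref{lem:closed} adapts results on the span of random sign vectors \cite{Odlyzko,KKS}. Poisson approximations of the kind in Lemma~\ref{lem:poisson} have been used for random subset sums by Ma and Tang \cite{MT} and for random lattices by Klartag \cite{Klartag}. The plan of first covering almost everything and then correcting is standard for lattice coverings \cite{Rogers,ORW,LL}. These results do not give \eqref{eq:new}: we have to cover an interval of integers, the digit set is prescribed, and each squaring step costs a factor much larger than $2$, so we can afford only boundedly many of them.

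\subsection{Structure of the Paper}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:qnn} recalls how the frequency spectrum is computed from the sub-generators. The maximality results are stated in Section~\ref{sec:results} and evaluated for three-qubit sub-generators in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} describes what remains open. Appendix~\ref{app:dilates} proves the theorem on sums of dilates, and Appendix~\ref{app:singer} proves the upper bound and the results on the Singer encoding.

\section{Notations}
\label{sec:notation}

We write $[M]:=\{0,\dots,M-1\}$ for $M\in\N$. The symbol $\Z_K$ always denotes the interval $\{-K,\dots,K\}$, and $\F_p$ is the field with $p$ elements. The standard bilinear product of two vectors is $s\cdot v$. The set of eigenvalues of a Hermitian operator $H$ is $\sigma(H)$.

For $X,Y\subseteq\R$ and $\beta\in\R$ we use the \textbf{Minkowski sum} $X+Y:=\{x+y\mid x\in X,\ y\in Y\}$, the \textbf{dilate} $\beta X:=\{\beta x\mid x\in X\}$ and the \textbf{difference set} $\Delta X:=X+(-1)X$. A set $S$ of $k$ reals has $|\Delta S|\leq k^2-k+1$, and it is a \textbf{Golomb ruler} if equality holds. Its \textbf{length} is $\ell(S):=\max S-\min S$.

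\begin{definition}[Gap-Free Size]
For a finite set $X\subseteq\R$ containing $0$, let $K(X)$ be the largest $K\geq0$ with $\Z_K\subseteq X$. The \textbf{gap-free size} of $X$ is $N(X):=2K(X)+1$.
\end{definition}

\section{Quantum Neural Networks and Their Frequency Spectrum}
\label{sec:qnn}

Let $q$ divide $R$. A QNN of \textbf{shape} $(R,L)$ with \textbf{$k$-dimensional sub-generators}, where $k=2^q$, is a function \eqref{eq:qnn} with
\[
e^{-ixH_l}=\bigotimes_{r=1}^{R/q}e^{-ixH_{r,l}}
\]
for Hermitian operators $H_{r,l}$ on $q$ qubits. The only fact about QNNs that we need is the following.

\begin{theorem}[Frequency Spectrum \cite{SSM,HT}]
\label{thm:spectrum}
Such a QNN has the form $f(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega x}$, with frequency spectrum
\[
\Omega=\sum_{l=1}^L\sum_{r=1}^{R/q}\Delta\sigma(H_{r,l}).
\]
\end{theorem}

The order of the summands is irrelevant, which is the spectral invariance under area-preserving transformations of \cite{HT}. The optimum is thus a function of $k$ and $n=RL/q$ alone.

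\begin{definition}[Maximal Gap-Free Size]
For integers $k\geq2$ and $n\geq1$, let $K_k(n)$ be the maximum of $K(\Delta S_1+\dots+\Delta S_n)$ over all non-empty sets $S_1,\dots,S_n\subseteq\R$ with at most $k$ elements each. Put $N_k(n):=2K_k(n)+1$.
\end{definition}

None of our proofs requires $k$ to be a power of $2$. We also restrict ourselves to one input variable. For the parallel and the sequential multivariate ansatz, the spectrum is a Cartesian product of univariate spectra \cite{HT}, so the results apply to each variable separately.

\section{Arbitrary Dimensional Sub-Generators}
\label{sec:results}

\subsection{Scalings of a Fixed Hamiltonian}

The encodings of \cite{HT} have the form $H_{r,l}=\beta_{r,l}H$ for a single Hamiltonian $H$. We keep this form, but no longer take the $\beta_{r,l}$ to be powers of one base. Their existence comes from the following number theoretic result.

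\begin{theorem}[Gap-Free Sums of Dilates]
\label{thm:dilates}
Let $D\subseteq\Z$ be finite with $0\in D$, $D=-D$ and $\gcd D=1$. There is a constant $c(D)>0$ such that for every $n\in\N$ there are $\beta_1,\dots,\beta_n\in\N$ with
\[
N(\beta_1D+\dots+\beta_nD)\;\geq\;c(D)\,\frac{|D|^n}{n}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:dilates}, divides the summands into two blocks. The first block contains almost all of them. It covers an interval except for a fraction $n^{-3}$, and loses a factor of order $\ln n$ against the counting bound. The second block has about $n/\ln n$ summands. It represents every residue modulo a prime in about $n/\ln n$ linearly independent ways, and loses a factor of order $n/\ln n$. After a random choice of lifts, each of these representations gives a new chance to avoid the gaps of the first block. The failure probability is then exponentially small in $n$, which suffices to close all gaps at once.

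\begin{theorem}[Nearly Maximal Scalings]
\label{thm:fixed}
Let $H$ be a Hermitian operator on $q$ qubits whose eigenvalue differences are integers with greatest common divisor $1$. There is a constant $c(H)>0$ such that for every shape $(R,L)$ with $q\mid R$, and with $n=RL/q$, some choice of $\beta_{r,l}\in\N$ gives the QNN with sub-generators $\beta_{r,l}H$ a spectrum with
\[
N(\Omega)\;\geq\;c(H)\,\frac{|\Delta\sigma(H)|^n}{n}.
\]
Every choice of real scalings gives $N(\Omega)\leq|\Omega|\leq|\Delta\sigma(H)|^n$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:spectrum}, $\Omega$ is a sum of $n$ dilates of $D=\Delta\sigma(H)$. The lower bound is Theorem~\ref{thm:dilates}, and the upper bound follows by counting.
\end{proof}

Taking a Golomb ruler for the eigenvalues gives our main result.

\begin{theorem}[$K$-Maximal Frequency Spectrum]
\label{thm:main}
For every $k\geq2$ there is a constant $c_k>0$ such that for all $n\in\N$
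\[
c_k\,\frac{(k^2-k+1)^n}{n}\;\leq\;N_k(n)\;\leq\;(k^2-k+1)^n .
\]
In particular, $N_k(n)^{1/n}\to k^2-k+1$ as $n\to\infty$. For $k=2^q$, the lower bound is reached in every shape $(R,L)$ with $q\mid R$ and $RL=qn$ by positive integer multiples of $H=\diag(1,2,4,\dots,2^{k-1})$.
\end{theorem}

\begin{proof}
The upper bound holds because each $\Delta S_i$ has at most $k^2-k+1$ elements. Let $S=\{1,2,4,\dots,2^{k-1}\}$. The numbers $2^i-2^j$ with $i\neq j$ are pairwise different and include $1$. Hence Theorem~\ref{thm:dilates} applies to $D=\Delta S$, and $|D|=k^2-k+1$.
\end{proof}

Solving for $n$ gives the resources needed for a prescribed range of frequencies.

\begin{corollary}[Minimal Area]
Fix $q$ and let $m=4^q-2^q+1$. For $K\geq2$, the least area $A$ of a QNN with $2^q$-dimensional sub-generators and $\Z_K\subseteq\Omega$ satisfies
\[
\log_m(2K+1)\;\leq\;\frac Aq\;\leq\;\log_mK+\log_m\ln K+O_q(1).
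\]
\end{corollary}

\subsection{Equal Data Encoding Layers}
\label{sec:equal}

If $H_{r,l}=H_{r,1}$ for all $l$, the optimum depends on the shape and not only on the area. The role of $k^2-k+1$ is now played by
\[
m_{k,L}:=|\mathcal T_{k,L}|,\qquad
\mathcal T_{k,L}:=\Big\{z\in\Z^k\ \Big|\ \sum_iz_i=0,\ \sum_i|z_i|\leq2L\Big\}.
\]
For example, $m_{2,L}=2L+1$, $m_{k,1}=k^2-k+1$ and $m_{4,2}=55$.

\begin{theorem}[$K$-Maximal Frequency Spectrum with Equal Layers]
\label{thm:equal}
Let $k=2^q$ and $L\in\N$. There is a constant $c_{k,L}>0$ such that the following holds whenever $q\mid R$. Among the QNNs of shape $(R,L)$ with $k$-dimensional sub-generators and equal data encoding layers, the largest gap-free size $N_{\max}$ satisfies
\[
c_{k,L}\,\frac{m_{k,L}^{R/q}}{R}\;\leq\;N_{\max}\;\leq\;m_{k,L}^{R/q}.
\]
\end{theorem}

\begin{proof}
Let $H$ have the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_k)$. The elements of $\mathcal T_{k,L}$ are exactly the sums of $L$ differences of standard unit vectors. Therefore
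\[
D_H:=\sum_{l=1}^L\Delta\sigma(H)=\{z\cdot\lambda\mid z\in\mathcal T_{k,L}\}.
\]
By Theorem~\ref{thm:spectrum}, $\Omega$ is a sum of $R/q$ such sets, which gives the upper bound.

Now take $\lambda=(0,1,Q,\dots,Q^{k-2})$ with $Q=2L+1$. The entries of any $z\in\mathcal T_{k,L}$ lie in $\Z_L$, so $z\cdot\lambda$ determines $z_2,\dots,z_k$, and these determine $z_1$. Thus $|D_H|=m_{k,L}$, and $1\in D_H$. Apply Theorem~\ref{thm:dilates} to $D_H$ with $R/q$ summands, and set $H_{r,l}=\beta_rH$.
\end{proof}

\subsection{The Two Notions of Maximality}

By Theorem~\ref{thm:main}, the two notions of maximality have the same exponential rate. The next theorem, proved in Appendix~\ref{app:singer}, shows that a constant factor always separates them once $k\geq5$.

\begin{theorem}[Upper Bound for Every Area]
\label{thm:upper}
For all $k\geq2$ and $n\in\N$,
\[
N_k(n)\;\leq\;0.822\,k^2\,(k^2-k+1)^{n-1}.
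\]
Moreover, for each $n$, the equality $N_k(n)=(k^2-k+1)^n$ holds if and only if $k\leq4$.
\end{theorem}

For $n=1$ this is the classical bound for difference bases \cite{RR,Leech}. It shows that the base $2K^*+1$ of the turnpike encoding is at most $0.822k^2$. All frequencies of that encoding are $O_k((2K^*+1)^n)$ in absolute value. For every $k\geq5$, Theorem~\ref{thm:main} therefore improves on it by a factor exponential in the area.

\subsection{Perfect Difference Sets}

In some dimensions the factor $n$ can be removed by an explicit construction.

\begin{definition}[Perfect Difference Set]
Let $m=k^2-k+1$. A set $S\subseteq[m]$ with $k$ elements is a \textbf{perfect difference set} if $\Delta S$ meets every residue class modulo $m$.
\end{definition}

Singer \cite{Singer} proved that such a set exists whenever $k-1$ is a prime power. This includes sub-generators on $q=2,3,5$ and $7$ qubits. Given a perfect difference set $S$ and any set $S'\subseteq\Z$ with $k$ elements, we define the \textbf{Singer encoding} by giving the $n$ sub-generators the eigenvalues
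\[
S,\quad mS,\quad\dots,\quad m^{n-2}S,\quad m^{n-1}S'.
\]

\begin{theorem}[Singer Encoding]
\label{thm:singer}
Suppose that a perfect difference set $S$ with $k$ elements exists, and let $m=k^2-k+1$.
\begin{itemize}
\item[(a)] The Singer encoding satisfies
\[
K(\Omega)\;\geq\;m^{n-1}K(\Delta S')+\big(m-1-\ell(S)\big)\frac{m^{n-1}-1}{m-1}.
\]
If $S'$ is a Golomb ruler, then $\Omega$ is also maximal in size.
\item[(b)] We have $N_k(n)\geq m^n/2$ for all $n$, and the limit $C_k:=\lim_{n\to\infty}N_k(n)/m^n$ exists.
\item[(c)] For $k=8$ we have $N_8(n)>0.855\cdot57^n$ for all $n$, and $0.855<C_8<0.923$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:singer}. Without a perfect difference set, the powers of one base cannot reach the rate of Theorem~\ref{thm:main}. Indeed, fix $S\subseteq\Z$ with $|S|\leq k$ and an integer $\beta\geq2$, and let $\Omega=\sum_{i=0}^{n-1}\beta^i\Delta S$. If $\Delta S$ misses a residue class modulo $\beta$, then so does $\Omega$, and $K(\Omega)<\beta$ for all $n$. Otherwise $\beta\leq m$, with equality only if $S$ reduces to a perfect difference set modulo $m$, and $K(\Omega)\leq\ell(S)\beta^n$. There is no perfect difference set with $16$ elements \cite{Gordon}. For four-qubit sub-generators, every encoding of this type thus has a rate of at most $240$, whereas the optimal rate is $241$.

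\section{Numerical Examples}
\label{sec:examples}

The smallest case in which \eqref{eq:old} leaves a gap for qubits is $k=8$. We use the sets
\[
S_8=\{0,4,5,17,19,25,28,35\},\qquad T_8=\{0,8,15,17,20,21,31,39\}.
\]
The positive differences of $S_8$ are
\[
1,2,\dots,21,\ 23,\ 24,\ 25,\ 28,\ 30,\ 31,\ 35.
\]
Modulo $57$ we have $-35\equiv22$, $-31\equiv26$ and $-30\equiv27$, so $S_8$ is a perfect difference set. The set $T_8$ is the solution of the relaxed turnpike problem listed in \cite{HT}, and $K(\Delta T_8)=24$. Table~\ref{tab:numbers} evaluates the resulting bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l r r r r}
\toprule
 & $A=3$ & $A=6$ & $A=9$ & $A=12$\\
\midrule
Turnpike encoding \cite{HT} & 24 & 1,200 & 58,824 & 2,882,400\\
Singer encoding, $S'=S_8$ & 21 & 1,218 & 69,447 & 3,958,500\\
Singer encoding, $S'=T_8$ & 24 & 1,389 & 79,194 & 4,514,079\\
\midrule
Upper bound of Theorem~\ref{thm:upper} & 25 & 1,498 & 85,461 & 4,871,316\\
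\bottomrule
\end{tabular}
\caption{Guaranteed values of $K$ for three-qubit sub-generators, compared with the upper bound for all encodings. Both Singer encodings use $S=S_8$.}
\label{tab:numbers}
\end{table}

The turnpike encoding already fails to be maximal with two sub-generators. The choice $S'=S_8$ serves both notions of maximality at once: its spectrum has the maximal size $57^n$, and more than three quarters of its frequencies form one gap-free range.

\section{Conclusion and Outlook}
\label{sec:conclusion}

We have determined the largest gap-free frequency range of a QNN up to a factor linear in the area, for sub-generators of every dimension, with or without equal layers. On the exponential scale it is as large as the largest frequency spectrum, and it can be obtained by rescaling one fixed Hamiltonian. When $k-1$ is a prime power and the layers are unrestricted, we have determined it up to an absolute constant factor.

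We do not know whether the factor $n$ in Theorem~\ref{thm:main} is necessary in dimensions without a perfect difference set, such as $k=16$. Removing it would solve a covering problem. If $\beta_1D+\dots+\beta_nD$ has gap-free size $N$, then the translates of $D^n$ along the lattice $\{z\in\Z^n\mid\beta\cdot z\equiv0\bmod N\}$ cover $\Z^n$ with density at most $|D|^n/N$. Theorem~\ref{thm:dilates} gives density $O(n)$, which is also the order that the greedy bound \cite{Lovasz} gives for unrestricted translates. For a related problem on the ternary cube, Kuang and Wang \cite{KW} removed the linear factor by a construction specific to that setting.

Our general construction is probabilistic and its constants are far from optimal, so explicit scalings would be of interest. Finally, all results here concern which frequencies are available. They make no claim about the attainable Fourier coefficients or about trainability, both of which can suffer from a large spectrum \cite{Mhiri,HT,CHO}.

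\appendix

\section{Maximality Proof for Sums of Dilates}
\label{app:dilates}

In this appendix we prove Theorem~\ref{thm:dilates}. We fix $D$ and write $m:=|D|\geq3$ and $w:=\max D$. All constants, and the meaning of ``large $n$'', depend only on $D$.

For a finite set $X\subseteq\Z$, let $\cost(X)$ be the least $n$ such that
\[
X\subseteq\beta\cdot D^n:=\beta_1D+\dots+\beta_nD
\]
for some $\beta\in\Z^n$. Since $0\in D=-D$, we may replace each $\beta_i$ by $\max\{|\beta_i|,1\}$ and append further summands without losing any element. It therefore suffices to show that $\cost(\Z_K)\leq n$ for some $K$ with $2K+1\geq c\,m^n/n$. We may also assume that $n$ is large, because finitely many values of $n$ are handled by decreasing $c$.

For $\gamma\in\Z$ we clearly have
\[
|X|\leq m^{\cost(X)},\qquad\cost(X+Y)\leq\cost(X)+\cost(Y),\qquad\cost(\gamma X)\leq\cost(X).
\]
Since $\gcd D=1$, we can fix an integer vector $u=(u_d)_{d\in D\setminus\{0\}}$ with $\sum_du_dd=1$. The set $\sum_du_dD$ contains $0$ and $\pm1$. Hence
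\begin{align}
\label{eq:shift}
\cost(\{0,\gamma,-\gamma\})\leq m\qquad\text{for all }\gamma\in\Z.
\end{align}

\subsection{Linearly Independent Representations}

\begin{lemma}
\label{lem:minor}
Let $v_1,\dots,v_t\in\Z^j$ be linearly independent over $\Q$, let $X_1,\dots,X_t\subseteq\Z$ be finite, and let $z$ be uniform in $[M]^j$. Then
\[
\Prob(z\cdot v_l\in X_l\text{ for all }l)\leq\prod_{l=1}^t\frac{|X_l|}{M}.
\]
\end{lemma}

\begin{proof}
Choose $t$ coordinates on which the $v_l$ have a non-zero minor, and condition on the other coordinates of $z$. The map $z\mapsto(z\cdot v_l)_l$ is injective on the remaining $M^t$ possibilities.
\end{proof}

Let $V$ be a finite set of non-zero vectors in a vector space. We call a tuple $(v_1,\dots,v_t)\in V^t$ \textbf{closed} if it is linearly independent and its span contains no element of $V$ other than $v_1,\dots,v_t$. We will use this notion for
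\[
V_n:=\{1\}\times D^n\subseteq\F^{1+n},
\]
where $\F=\Q$ or $\F=\F_p$ with $p>2w+1$. In both cases $D$ embeds into $\F$, and $m\neq0$ in $\F$. The leading coordinate has the index $0$.

\begin{lemma}[Most Tuples Are Closed]
\label{lem:closed}
There is a constant $a\in(0,1)$ such that for all large $n$, all these fields $\F$ and all $1\leq t\leq an$, at most a fraction $e^{-an}$ of the tuples in $V_n^t$ is not closed.
\end{lemma}

\begin{proof}
We first consider one coordinate. Let $\alpha_1,\dots,\alpha_j\in\F$ have at least two non-zero entries, say $\alpha_1$ and $\alpha_2$, and let $y_1,\dots,y_j$ be independent and uniform in $D$. The sum $z=\sum_{l\geq2}\alpha_ly_l$ is non-zero with probability at least $1-1/m$. If $z\neq0$, the $m$ elements of $\alpha_1D+z$ add up to $mz\neq0$, whereas those of $D$ add up to $0$. So at least one of them lies outside $D$. This shows
\begin{align}
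\label{eq:onecoordinate}
\Prob\Big(\sum_l\alpha_ly_l\in D\Big)\leq\vartheta:=1-\frac{m-1}{m^2}<1.
\end{align}

Now let $v_1,\dots,v_t$ be independent and uniform in $V_n$. Two of them coincide with probability at most $n^2m^{-n}$. Suppose that they are distinct and that the tuple is not closed. Let $(v_1,\dots,v_j)$ be its longest linearly independent initial segment. Then some $v\in V_n\setminus\{v_1,\dots,v_j\}$ can be written as $v=\sum_{l\leq j}\alpha_lv_l$. The leading coordinate gives $\sum_l\alpha_l=1$, so at least two of the $\alpha_l$ are non-zero. Moreover, there is a set $I\subseteq\{1,\dots,n\}$ of size $j$ such that the restrictions of $v_1,\dots,v_j$ to $\{0\}\cup I$ are linearly independent.

We take a union bound over $j$, over $I$ and over the $m^j$ possible restrictions of $v$ to $I$. Once these are fixed, the entries of $v_1,\dots,v_j$ in $I$ leave at most one candidate for $\alpha$. The other $n-j$ coordinates are independent, and \eqref{eq:onecoordinate} applies to each of them. The probability that the tuple is not closed is therefore at most
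\[
n^2m^{-n}+\sum_{j\leq an}\binom njm^j\vartheta^{n-j}
\leq n^2m^{-n}+\Big(\frac{em}{a\vartheta}\Big)^{an}\vartheta^n .
\]
Since $(em/(a\vartheta))^a\to1$ as $a\to0$, this is at most $e^{-an}$ if $a$ is small enough and $n$ is large.
\end{proof}

The next lemma is a Poisson estimate. It involves only linearly independent tuples, so we never have to bound the probability of a dependent one.

\begin{lemma}[Lower Tail of the Rank]
\label{lem:poisson}
Let $V$ be a finite set of non-zero vectors and let $F\subseteq V$ be random. Let $Y_t$ count the linearly independent tuples in $F^t$, and let $Z_t$ count those among them that are not closed in $V$. Let $\Lambda>0$, let $r\geq4\Lambda$ be an even integer, and put $\varepsilon:=e^{-2\Lambda}/2$. Suppose that
\[
|\E Y_t-\Lambda^t|\leq\varepsilon\Lambda^t\quad(1\leq t\leq r),\qquad
\E Z_t\leq\varepsilon\Lambda^t\quad(1\leq t\leq2r).
\]
Then $\Prob(\rank F\leq\Lambda/2)\leq4e^{-\Lambda/7}$.
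\end{lemma}

\begin{proof}
Put $Y_0:=1$, $Z_0:=0$ and $X:=|F|$. Let $G$ be the event that every subset of $F$ with at most $r$ elements is linearly independent. On $G$ we have $Y_j=j!\binom Xj$ for $j\leq r$.

Suppose that $G$ fails, and fix a dependent set $J\subseteq F$ with $|J|\leq r$. Any independent $j$-tuple in $F$ with $0\leq j\leq r$ can be extended by elements of $J$ to an independent $t$-tuple whose span contains $J$, where $j\leq t\leq2r$. The extended tuple is not closed, because the dependent set $J$ cannot consist only of its entries. The $t-j$ new entries can be ordered in $(t-j)!$ ways, and the extended tuple determines its initial segment of length $j$. Hence
\[
Y_j\one_{G^c}\leq\sum_{t=j}^{2r}\frac{Z_t}{(t-j)!},
\qquad\text{so}\qquad
\E[Y_j\one_{G^c}]\leq\varepsilon e^\Lambda\Lambda^j .
\]
Since $\varepsilon(1+e^\Lambda)\leq e^{-\Lambda}$, it follows that
\begin{align}
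\label{eq:moments}
\Big|\,\E\Big[j!\tbinom Xj\one_G\Big]-\Lambda^j\Big|\leq e^{-\Lambda}\Lambda^j\qquad(0\leq j\leq r).
\end{align}
The case $j=0$ gives $\Prob(G^c)\leq e^{-\Lambda}$.

As $r$ is even, Taylor's theorem for $(1-y)^X$ at $y=1/2$ gives $2^{-X}\leq\sum_{j=0}^r\binom Xj(-1/2)^j$. With \eqref{eq:moments} we obtain
\[
\E[2^{-X}\one_G]\leq\sum_{j=0}^r\frac{(-\Lambda/2)^j}{j!}+e^{-\Lambda/2}
\leq2e^{-\Lambda/2}+\frac{(\Lambda/2)^{r+1}}{(r+1)!}\leq3e^{-\Lambda/2}.
\]
In the last step we used $(\Lambda/2)^{r+1}/(r+1)!\leq(e/8)^{r+1}\leq e^{-r}$. On $G$ we have $\rank F\geq\min\{X,r\}$, so $\rank F\leq\Lambda/2$ implies $X\leq\Lambda/2$. Markov's inequality now yields
\[
\Prob(\rank F\leq\Lambda/2)\leq e^{-\Lambda}+3\,(2/e)^{\Lambda/2}\leq4e^{-\Lambda/7}.\qedhere
\]
\end{proof}

\subsection{Covering a Cyclic Group Many Times}

\begin{lemma}
\label{lem:modular}
There is a constant $b>0$ such that for every large $n$ there are a prime $p$ with $b\,m^n/n\leq p\leq m^n$ and a vector $s\in[p]^n$ with the following property. For every $x\in\Z$, the set
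\[
\{v\in D^n\mid s\cdot v\equiv x\bmod p\}
\]
contains at least $bn$ vectors that are linearly independent over $\Q$.
\end{lemma}

\begin{proof}
Let $\kappa:=a/20$, fix $h\in\N$ with $2^h\kappa>8\ln m$, and put $n':=n-hm$. By Bertrand's postulate there is a prime $p$ with
\[
\Lambda:=m^{n'}/p\in[\kappa n',2\kappa n'].
\]
Let $r$ be the least even integer with $r\geq4\Lambda$. For large $n$ we have $2w+1<p\leq m^{n'}$, $2r\leq an'$ and $e^{-an'}\leq e^{-2\Lambda}/2$.

Choose $s'\in\F_p^{n'}$ and $x\in\F_p$ uniformly and independently, and let
\[
F=F(s',x):=\{(1,v)\in V_{n'}\mid s'\cdot v=x\}.
\]
This is the intersection of $V_{n'}$ with the kernel of a uniformly random linear form. A linearly independent $t$-tuple thus lies in $F^t$ with probability exactly $p^{-t}$. By Lemma~\ref{lem:closed}, the hypotheses of Lemma~\ref{lem:poisson} hold. We can therefore fix $s'$ such that the set $U_0$ of all $x$ with $\rank F(s',x)\leq\Lambda/2$ satisfies
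\[
|U_0|/p\leq4e^{-\kappa n'/7}\leq e^{-\kappa n'/8}.
\]

For any $U\subseteq\F_p$, the average of $|U\cap(U+\gamma)|$ over $\gamma\in\F_p$ is $|U|^2/p$. So we can choose integers $\gamma_1,\dots,\gamma_h$ such that the sets $U_i:=U_{i-1}\cap(U_{i-1}+\gamma_i)$ satisfy $|U_i|/p\leq(|U_{i-1}|/p)^2$. Then $|U_h|/p<m^{-n'}\leq1/p$, so $U_h$ is empty. This means that for every $x$ there is a $\gamma\in\Gamma:=\sum_i\{0,\gamma_i\}$ with $x-\gamma\notin U_0$.

By \eqref{eq:shift} we have $\Gamma\subseteq s''\cdot D^{hm}$ for some $s''\in\Z^{hm}$. Let $s\in[p]^n$ represent $(s',s'')$ modulo $p$. Given $x$, choose $\gamma=s''\cdot v''$ as above. For every $(1,v)\in F(s',x-\gamma)$ we then have $s\cdot(v,v'')\equiv x\bmod p$. Deleting the leading coordinate lowers the rank by at most $1$, so the vectors $(v,v'')$ have rank greater than $\Lambda/2-1$ over $\F_p$, and hence also over $\Q$. Finally, $\Lambda/2-1\geq bn$ and $p\geq m^{n-hm}/(2\kappa n)\geq b\,m^n/n$ if $b$ is small enough.
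\end{proof}

\subsection{Covering Most of an Interval}

To pass from a cyclic group to an interval, we need an auxiliary set that is spread evenly. For $W\in\N$ we partition $\Z$ into the \textbf{windows}
\[
J_y:=\{x\in\Z\mid-W/2\leq x-yW<W/2\},\qquad y\in\Z,
\]
which have $W$ elements each.

\begin{lemma}
\label{lem:spread}
There are constants $c_1>0$ and $h_0\in\N$ with the following property. Let $g\in\N$, $\nu:=h_0+g(g+1)/2$ and $W\geq(2w+1)^\nu$. Then some set of cost at most $\nu$ has at least $c_12^{-g}m^\nu$ elements in every window $J_y$ with $|y|\leq2^g$.
\end{lemma}

\begin{proof}
The set $D$ contains $0$ and an odd number, so $\tau:=\big|\frac1m\sum_{d\in D}(-1)^d\big|<1$. Let $X_1,\dots,X_g$ be independent, where $X_i$ is a sum of $i$ independent uniform elements of $D$. Each parity of $X_i$ has probability at least $(1-\tau^i)/2$. Put
\[
X:=\sum_{i=1}^g2^{g-i}X_i,\qquad\text{so that}\qquad|X|\leq w2^g\sum_{i\geq1}i2^{-i}=2w\,2^g .
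\]
Reveal $X_g,X_{g-1},\dots,X_1$ in this order. The congruence $X\equiv y\bmod2^g$ prescribes one parity at each step, so it has probability at least $2^{-g}\prod_{i\geq1}(1-\tau^i)$. The infinite product is positive.

If this congruence holds and $|y|\leq2^g$, then $y-X\in2^g\Z_{2w+1}$. By \eqref{eq:shift}, the latter set has cost at most $h_0:=(2w+1)m$. Hence there is a vector $s\in\Z^\nu$ with
\[
\big|\{v\in D^\nu\mid s\cdot v=y\}\big|\geq c_12^{-g}m^\nu\quad\text{for all }|y|\leq2^g,
\qquad c_1:=m^{-h_0}\prod_{i\geq1}(1-\tau^i).
\]
Let $s':=(1,Q,\dots,Q^{\nu-1})$ with $Q:=2w+1$. The map $v\mapsto s'\cdot v$ is injective on $D^\nu$, and its values have absolute value less than $W/2$. The set $(Ws+s')\cdot D^\nu$ has the required property.
\end{proof}

\begin{lemma}
\label{lem:almost}
There is a constant $c_2>0$ such that for every large $n$ there are a set $\Omega$ of cost at most $n$ and an integer $T\geq c_2m^n/\ln n$ with
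\[
|\Z_T\setminus\Omega|\leq n^{-3}\,T .
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $\kappa:=1/(24\ln m)$ and fix $h\in\N$ with $2^h\kappa\geq24$. Put $g:=\lceil4\log_2n\rceil$ and $P:=2^g\geq n^4$, and let $\nu=O(\ln^2n)$ be as in Lemma~\ref{lem:spread}. Define
\[
n':=n-\nu-(h+1)m,\qquad
\mu:=\Big\lceil\frac{c_1m^\nu}{P}\Big\rceil,\qquad
W:=\Big\lfloor\frac{\mu\,m^{n'}}{\kappa\ln n}\Big\rfloor,\qquad
\rho:=\frac\mu W,\qquad
\Lambda:=\rho\,m^{n'}.
\]
For large $n$ we have $n'\geq n/2$, $W\geq(2w+1)^\nu$ and $\Lambda\in[\kappa\ln n,2\kappa\ln n]$. Let $r$ be the least even integer with $r\geq4\Lambda$. Then
\begin{align}
\label{eq:parameters}
r=O(\ln n),\qquad m^r\leq m^2n^{1/3},\qquad e^{-2\Lambda}/2\geq1/n .
\end{align}

By Lemma~\ref{lem:spread} there is a set $B\subseteq\Z$ that has exactly $\mu$ elements in every window and for which $B\cap\Z_{PW}$ has cost at most $\nu$. In the windows with $|y|>P$ the elements are chosen arbitrarily. A finite set $J$ of consecutive integers meets at most two windows only partially, so
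\begin{align}
\label{eq:discrepancy}
\big||B\cap J|-\rho|J|\big|\leq2\mu=2\rho W .
\end{align}

\emph{A random set.} Put $M:=n^2W$ and $T_0:=PW/2$. Let $s$ be uniform in $[M]^{1+n'}$, and define
\[
\Omega_0:=\{s\cdot v\mid v\in V_{n'}\}+(B\cap\Z_{PW}).
\]
By \eqref{eq:shift}, applied to the leading entry of $s$, this set has cost at most $m+n'+\nu=n-hm$. Fix $x\in\Z_{T_0}$ and let
\[
F:=\{v\in V_{n'}\mid x-s\cdot v\in B\}.
\]
For all $v\in V_{n'}$ we have $|s\cdot v|\leq wnM\leq T_0$. Hence $x\in\Omega_0$ whenever $F$ is non-empty. We now check the hypotheses of Lemma~\ref{lem:poisson} over $\Q$.

\emph{Independent tuples.} The number $x-s\cdot v$ always lies in $x+\Z_{wnM}$. By \eqref{eq:discrepancy}, this interval contains at most $3wnM\rho$ elements of $B$. By Lemma~\ref{lem:minor}, a linearly independent $t$-tuple therefore lies in $F^t$ with probability at most
\begin{align}
\label{eq:crude}
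(3wn\rho)^t=e^{O(\ln^2n)}\rho^t\qquad(t\leq2r).
\end{align}
Together with Lemma~\ref{lem:closed}, this gives $\E Z_t\leq e^{-an'+O(\ln^2n)}\Lambda^t\leq\Lambda^t/n$ for $t\leq2r$.

\emph{Split tuples.} Let $t\leq r$. Call $(v_1,\dots,v_t)\in V_{n'}^t$ \emph{split} if, for each $l\leq t$ and each $d\in D\setminus\{0\}$, there is a coordinate $i(l,d)\geq1$ at which $v_l$ equals $d$ and all other vectors of the tuple vanish. These coordinates are pairwise different, and split tuples are linearly independent. By \eqref{eq:parameters}, the fraction of tuples that are not split is at most
\[
tm(1-m^{-t})^{n'}\leq rm\exp(-n'm^{-r})\leq e^{-\sqrt n}.
\]

Fix a split tuple and condition on all entries of $s$ other than the $s_{i(l,d)}$. The events $v_l\in F$ are then independent. Each has the form
\begin{align}
\label{eq:event}
x'-\sum_{d\in D\setminus\{0\}}d\,\xi_d\in B,
\end{align}
where $x'$ is a fixed integer and $\xi$ is uniform in a box $[M]^{m-1}$. Partition the box into maximal progressions $\xi,\xi+u,\xi+2u,\dots$. The starting points are the $\xi$ for which $\xi-u$ lies outside the box, so there are at most $\|u\|_1M^{m-2}$ progressions. Along each of them, the left side of \eqref{eq:event} runs through consecutive integers. By \eqref{eq:discrepancy}, the probability of \eqref{eq:event} differs from $\rho$ by at most $2\rho W\|u\|_1/M=O(\rho n^{-2})$.

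A split tuple thus lies in $F^t$ with probability $\rho^t(1+O(rn^{-2}))$. Using \eqref{eq:crude} for the other independent tuples, we find
\[
\Big|\frac{\E Y_t}{\Lambda^t}-1\Big|\leq O(rn^{-2})+e^{-\sqrt n+O(\ln^2n)}\leq\frac1n\qquad(t\leq r).
\]
By \eqref{eq:parameters}, Lemma~\ref{lem:poisson} applies, and it gives $\Prob(x\notin\Omega_0)\leq4n^{-\kappa/7}$. Averaging over $x$, we can fix $s$ such that $|\Z_{T_0}\setminus\Omega_0|\leq12n^{-\kappa/7}T_0$.

\emph{Squaring.} Given $\Omega_i$ and $T_i$, write $U_i:=\Z_{T_i}\setminus\Omega_i$ and $\delta_i:=3|U_i|/T_i$. For large $n$ we have $\delta_0\leq n^{-\kappa/8}$. Put $T_{i+1}:=\lfloor T_i/2\rfloor\geq T_i/3$ and $\Omega_{i+1}:=\Omega_i+\{0,\gamma\}$, where $\gamma\in\Z_{T_{i+1}}$ is to be chosen. If $x\in U_{i+1}$, then both $x$ and $x-\gamma$ lie in $U_i$. There are at least $T_i$ choices of $\gamma$, so one of them gives $|U_{i+1}|\leq|U_i|^2/T_i$, and hence $\delta_{i+1}\leq\delta_i^2$.

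After $h$ steps we have $\delta_h\leq n^{-3}$, and $\cost(\Omega_h)\leq n$ by \eqref{eq:shift}. Finally,
\[
T_h\geq3^{-h}\,\frac{PW}2\geq3^{-h}\,\frac{c_1m^{\nu+n'}}{4\kappa\ln n}\geq c_2\,\frac{m^n}{\ln n},
\]
because $\nu+n'=n-(h+1)m$. We take $\Omega:=\Omega_h$ and $T:=T_h$.
\end{proof}

\subsection{Closing the Gaps}

\begin{proof}[Proof of Theorem~\ref{thm:dilates}]
Let $n$ be large, and put
\[
C:=\frac{2\ln m}{b},\qquad n_2:=\Big\lceil\frac{Cn}{\ln n}\Big\rceil,\qquad n_1:=n-n_2\geq\frac n2 .
\]
Apply Lemma~\ref{lem:almost} with $n_1$ to obtain $\Omega_1$ and $T$, and let $U:=\Z_T\setminus\Omega_1$. Since $|U|\leq T$, we have $T\leq|\Omega_1|\leq m^{n_1}$. Apply Lemma~\ref{lem:modular} with $n_2$ to obtain $p\leq m^{n_2}$ and $s\in[p]^{n_2}$. Set
\[
j:=\lceil bn_2\rceil,\qquad M:=\Big\lfloor\frac{T}{2wn_2}\Big\rfloor\geq\frac T{4wn_2},\qquad K:=\Big\lfloor\frac{pT}2\Big\rfloor .
\]
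Choose $z$ uniformly in $[M]^{n_2}$, and consider
\[
\Omega:=(s+pz)\cdot D^{n_2}+p\,\Omega_1 ,
\]
which has cost at most $n$. The entries of $s+pz$ lie in $[pM]$, so $|(s+pz)\cdot v|\leq wn_2pM\leq pT/2$ for all $v\in D^{n_2}$.

Fix $x\in\Z_K$. By Lemma~\ref{lem:modular} there are linearly independent $v_1,\dots,v_j\in D^{n_2}$ with $s\cdot v_l\equiv x\bmod p$, and they do not depend on $z$. The numbers
\[
y_l:=\frac{x-(s+pz)\cdot v_l}{p}=\frac{x-s\cdot v_l}p-z\cdot v_l
\]
are integers in $\Z_T$. If one of them lies in $\Omega_1$, then $x\in\Omega$. So $x\notin\Omega$ forces $y_l\in U$ for all $l$, and Lemma~\ref{lem:minor} gives
\[
\Prob(x\notin\Omega)\leq\Big(\frac{|U|}M\Big)^j\leq\Big(\frac{4wn_2}{n_1^3}\Big)^j\leq n^{-j}\leq e^{-bCn}=m^{-2n}.
\]
There are at most $pT+1\leq m^n+1<m^{2n}$ values of $x$. Hence $\Z_K\subseteq\Omega$ for some $z$. Since $n_2\ln n_1\leq2Cn$, we conclude that
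\[
2K+1\;\geq\;pT\;\geq\;b\,\frac{m^{n_2}}{n_2}\cdot c_2\,\frac{m^{n_1}}{\ln n_1}\;\geq\;\frac{bc_2}{2C}\cdot\frac{m^n}n .\qedhere
\]
\end{proof}

\section{Proofs for the Upper Bound and the Singer Encoding}
\label{app:singer}

Throughout this appendix, $m=k^2-k+1$.

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $\Z_K\subseteq\Delta S_1+\dots+\Delta S_n$, and put $N:=2K+1$. We may assume that $N\geq3$ and, after adding elements, that $|S_j|=k$ for all $j$. For $\theta\in\R$ let
\[
\phi_j(\theta):=1+\sum_{\substack{\lambda,\lambda'\in S_j\\ \lambda\neq\lambda'}}e^{i\theta(\lambda-\lambda')}
=\Big|\sum_{\lambda\in S_j}e^{i\theta\lambda}\Big|^2-(k-1).
\]
Each $\phi_j$ takes values in $[-(k-1),m]$. A negative product of such values has a negative factor, so
\[
\prod_{j=1}^n\phi_j(\theta)\geq-(k-1)m^{n-1}.
\]
Expanding the product gives $m^n$ terms $e^{i\theta\omega}$, among which every $\omega\in\Z_K$ occurs. We select one term for each $\omega\in\Z_K$ and bound the real parts of the other $m^n-N$ terms by $1$. This yields
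\[
-(k-1)m^{n-1}\leq\frac{\sin(N\theta/2)}{\sin(\theta/2)}+m^n-N .
\]
Take $\theta=9/N$. Then $0<\sin(\theta/2)\leq4.5/N$ and $\sin(4.5)<-0.9775$, so the quotient is at most $-0.2172N$. Hence
\[
1.2172\,N\leq(m+k-1)\,m^{n-1}=k^2m^{n-1},
\]
which implies the stated bound.

For $k\geq5$ we have $0.822k^2<m$, so $N_k(n)<m^n$. For $k=2,3,4$, the sets $S=\{0,1\}$, $\{0,1,3\}$ and $\{0,1,4,6\}$ satisfy $\Delta S=\Z_{(m-1)/2}$. Then $\sum_{i=0}^{n-1}m^i\Delta S=\Z_{(m^n-1)/2}$, as in \cite{HT}.
\end{proof}

\subsection{Singer Encoding}

\begin{proof}[Proof of Theorem~\ref{thm:singer}]
We claim that every finite set $X\subseteq\R$ containing $0$ satisfies
\begin{align}
\label{eq:digit}
K(\Delta S+mX)\geq mK(X)+m-1-\ell(S).
\end{align}
Let $x$ be an integer whose absolute value is at most the right side. Write $x=\delta+my$ with $\delta\in\Delta S$ and $y\in\Z$. Then $m|y|\leq|x|+\ell(S)\leq mK(X)+m-1$. Thus $|y|\leq K(X)$ and $y\in X$, which proves the claim.

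(a) Apply \eqref{eq:digit} $n-1$ times, starting from $X=\Delta S'$. The $m$ elements of $\Delta S$ are pairwise incongruent modulo $m$, so $|\Delta S+mX|=m|X|$ for $X\subseteq\Z$. Therefore $|\Omega|=m^{n-1}|\Delta S'|$, which equals $m^n$ if $S'$ is a Golomb ruler.

(b) Since $\ell(S)\leq m-1$, inequality \eqref{eq:digit} gives $K_k(n+1)\geq mK_k(n)$. The sequence $2K_k(n)/m^n$ is thus non-decreasing and bounded by $1$. It converges, and $N_k(n)/m^n$ has the same limit. With $e:=\lfloor k/2\rfloor$, the set
\[
S'=\{0,1,\dots,e-1\}\cup\{e,2e,\dots,(k-e)e\}
\]
has $k$ elements, and its differences include $1,\dots,e(k-e)$. Hence $2K_k(1)\geq(k^2-1)/2\geq m/2$, and so $N_k(n)\geq m^n/2$ for all $n$.

(c) Apply (a) to the sets $S=S_8$ and $S'=T_8$ of Section~\ref{sec:examples}. Here $m-1-\ell(S)=21$ and $K(\Delta S')=24$, so
\[
K_8(n)\geq\frac{195\cdot57^{n-1}-3}8,\qquad
\frac{N_8(n)}{57^n}>\frac{195}{228}>0.855 .
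\]
Theorem~\ref{thm:upper} gives $N_8(n)/57^n\leq0.822\cdot64/57<0.923$.
\end{proof}

\end{document}
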